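\documentclass[10pt]{llncs}
\usepackage{times,amsmath,amssymb}
\newcommand{\LEX}{\mbox{\sc Lex}}
\newcommand{\CLEX}{\mbox{\sc C\&Lex}}
\newcommand{\NET}{\mbox{\sc C\&LexNet}}
\newcommand{\CHAIN}{\mbox{\sc LexChain}}
\newcommand{\REG}{\mbox{\sc Regular}}
\newcommand{\Ok}{\mathit{Ok}}
\begin{document}

\title{Networks of Symmetry Breaking and Row Constraints Can Require Super-Polynomial Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the conjunction of a global constraint on each row of a matrix with lexicographic ordering constraints along the arcs of an acyclic graph. If the row constraint can be made domain consistent in polynomial time, so can the conjunction. We prove that the same is not true of decompositions into clauses. For explicit graphs, and a \REG\ row constraint given by a nondeterministic automaton, unit propagation needs a formula of size $N^{\Omega(\log N/\log\log N)}$ to enforce domain consistency, where $N$ is the size of the constraint. This is nearly optimal: size $N^{O(\log N)}$ suffices whenever the row constraint has a polynomial decomposition. With a deterministic automaton, polynomial size suffices for every graph. The lower bound also holds for totally ordered rows with a decomposable row constraint, if one column carries an additional, non-symmetric \REG\ constraint.
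\end{abstract}
\sloppy

\section{Introduction}

A constraint model often has to say two things about the rows of a matrix. Each row must satisfy a global constraint, such as the rules for one employee's shifts. And since equally qualified employees can swap schedules, rows are ordered lexicographically to break symmetry \cite{flener}. Katsirelos, Narodytska and Walsh \cite{knw} showed that it pays to reason about both at once. Their \CLEX\ constraint joins an ordering of two rows with a constraint $C$ on each of them. They turn any polynomial domain consistency propagator for $C$ into one for \CLEX, and report large savings over posting the parts separately.

Does this extra pruning need a special propagator, or could we get it from a better model? Many global constraints can be decomposed into clauses, with auxiliary variables, so that unit propagation loses no pruning. This is true of \LEX, and of \REG\ with a deterministic or nondeterministic automaton \cite{qw}. In this paper we ask whether combining such constraints preserves this property.

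We allow \CLEX\ to be posted on any acyclic set of pairs of rows, and we want domain consistency on the whole conjunction. A greedy algorithm achieves this in polynomial time. Our main result is that no polynomial decomposition can do so in general. Writing $N$ for the size of the constraint, we prove the following.
\begin{itemize}
\item If $C$ has a polynomial decomposition and no path of ordering constraints has more than $h$ rows, there is a decomposition of size $N^{O(\log(h+1))}$ (Theorem~\ref{t:upper}).
\item If $C$ is \REG\ with a deterministic automaton, there is a polynomial decomposition for every acyclic set of pairs (Theorem~\ref{t:dfa}).
\item If the automaton is nondeterministic, size $N^{\Omega(\log N/\log\log N)}$ can be necessary (Theorem~\ref{t:main}). This bound is unconditional and allows arbitrary auxiliary variables.
\end{itemize}
Thus the worst-case exponent is determined up to a factor of $O(\log\log N)$. Nondeterminism, which is harmless for \REG\ alone, has a super-polynomial price once symmetry is broken.

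The hard networks order the rows only partially, so they break only part of the row symmetry. We obtain the same lower bound for totally ordered rows when one column is also constrained by an automaton, in a way that is not symmetric in the rows (Theorem~\ref{t:chain}). For a total order with a general decomposable row constraint and nothing else, we have only the upper bound.

\section{Background}

Each variable $X$ has a finite domain $D(X)$, which is a subset of a fixed initial domain. A constraint is \emph{domain consistent} (DC) if every value in every domain occurs in a solution within the domains. Its \emph{checker} is the monotone Boolean function with one input $[a\in D(X)]$ for each variable-value pair, which is 1 iff there is a solution within the domains. A value is supported iff the checker accepts when the variable is restricted to that value. Hence enforcing DC reduces to evaluating the checker.

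$\LEX(X,Y)$ holds iff the vector $X$ is lexicographically at most $Y$. We write $\le$ for this order. \CHAIN\ orders all consecutive rows of a matrix \cite{cb}. \REG\ holds iff a given automaton accepts a sequence of variables \cite{pesant}. An automaton on a row reads it from left to right, starting with the most significant variable.

A \emph{decomposition} of a constraint is a CNF formula with one Boolean variable for each variable-value pair and any number of auxiliary variables. When the pairs outside the current domains are set to false, unit propagation must derive the empty clause if there is no solution. Otherwise it must not fail, and must falsify exactly the unsupported pairs. A \emph{monotone circuit} has inputs, constants, and AND and OR gates of fan-in at most two. We count all of these as gates.

\begin{proposition}[Bessiere et al.\ {\cite[Theorems 1 and 2]{bknw}}]\label{p:bknw}
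Consider a constraint with at most $N$ variable-value pairs. A decomposition of size $S$ gives a monotone circuit of size $(S+N)^{O(1)}$ for its checker. Such a circuit of size $S$ gives a decomposition of size $(S+N)^{O(1)}$.
\end{proposition}

The first direction simulates unit propagation with one wire for each literal and round. The second encodes one copy of the circuit for each variable-value pair, and uses the fact that unit propagation carries zeros through a monotone circuit.

\section{The \NET\ constraint}

Let $G$ be a directed acyclic graph on the rows of a matrix with $n$ columns, and let $X_v$ be row $v$. The constraint $\NET(G,C)$ holds iff $C(X_v)$ holds for every row and $\LEX(X_u,X_v)$ holds for every arc $(u,v)$. One arc gives \CLEX. A path gives \CHAIN\ with $C$ on each row. If the rows are interchangeable, every choice of $G$ breaks symmetry soundly, since we can sort any solution along a topological order. The size $N$ is the number of variable-value pairs plus the size of any automata.

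\begin{example}
Take a path of eight rows, each with three Boolean variables, and let $C$ be always true. Fix the last column to $1,0,1,0,1,0,1,0$. Each of the seven \CLEX\ constraints is DC. Yet the two-bit prefix has to increase four times and can increase only three times. Enforcing DC on \NET\ fails immediately.
\end{example}

\subsection{Propagating \NET}

The propagator is a direct extension of those in \cite{cb,knw}. We also need the reason for failure that it provides. Let $\infty$ be larger than every vector.

\begin{proposition}\label{p:greedy}
If DC on $C$ takes polynomial time, so does DC on $\NET(G,C)$. For any $C$, if there is no solution then there are a directed path $v_1,\dots,v_k$ and thresholds $t_0\le\dots\le t_k$ such that $t_0$ is the least vector over the initial domains, $t_k=\infty$, and row $v_i$ has no solution of $C$ in $[t_{i-1},t_i)$. In particular, the network is satisfiable iff each of its directed paths is.
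\end{proposition}
\begin{proof}
Visit the rows in topological order. Give each row its smallest solution that is at least the vectors given to its predecessors. The vectors at least $t$ are $t$ itself and, for each $p$, those that first differ from $t$ at $p$ and are larger there. Each of these $n+1$ sets is a restriction of the domains. Its smallest solution is found by repeatedly enforcing DC and assigning the smallest value \cite[Algorithm 1]{knw}.

If every row gets a vector, we have a solution. Otherwise, start at the row that fails and repeatedly step back to a predecessor with the largest vector. This gives the path, and the vectors assigned along it give $t_1,\dots,t_{k-1}$. In any solution of this path, $X_{v_i}\ge t_i$ by induction on $i$. This is impossible for $i=k$. \qed
\end{proof}

\subsection{Decomposing \NET}

The greedy choices are not monotone in the domains. We replace them by nested lookahead, in the manner of Kullmann \cite{kullmann}.

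\begin{theorem}\label{t:upper}
Suppose that $C$ has a decomposition of size $S$ and that every path of $G$ has at most $h$ rows. Then $\NET(G,C)$ has a decomposition of size $S^{O(1)}N^{O(\log(h+1))}$.
\end{theorem}
\begin{proof}
Let $\Ok_0$ accept iff no domain is empty, $C$ is satisfiable on each row, and \LEX\ is satisfiable on each pair of rows joined by a directed path. Given nonempty domains, \LEX\ is satisfiable iff the first column allows a strict increase, or it allows equality and \LEX\ is satisfiable on the rest. So $\Ok_0$ has a monotone circuit of size $(S+N)^{O(1)}$.

To compute $\Ok_{r+1}$, delete every value whose assignment is rejected by $\Ok_r$. Repeat this $N$ times to reach a fixpoint, and then apply $\Ok_r$. This is a monotone circuit, larger by a factor $N^{O(1)}$. It accepts all satisfiable domains and rejects whatever $\Ok_r$ rejects.

Say that domains \emph{confine} a row to a set if all vectors within the row's domains lie in that set. Suppose $\Ok_r$ rejects all subdomains that confine row $v$ to the vectors below $t$, and all that confine it to the vectors at least $t$. Then $\Ok_{r+1}$ rejects. This is trivial if $t=\infty$. Otherwise induction on $p$ gives $D(X_v[p])\subseteq\{t[p]\}$ at the fixpoint, which is therefore rejected. We call this step \emph{splitting} on $t$.

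Now take unsatisfiable domains and the path of Proposition~\ref{p:greedy}. Subdomains have \emph{bracket} $(a,b)$, where $0\le a<b\le k+1$, if they confine $v_a$ to vectors at least $t_a$ and $v_b$ to vectors below $t_{b-1}$. The conditions for $a=0$ and $b=k+1$ are void. We claim that $\Ok_{2j}$ rejects them if $b-a\le 2^j$.

If $b=a+1$, a domain is empty or $\LEX(X_{v_a},X_{v_b})$ is unsatisfiable. Otherwise let $c=\lfloor(a+b)/2\rfloor$. Confining $v_c$ below $t_{c-1}$ gives the bracket $(a,c)$. Confining it to $[t_{c-1},t_c)$ makes $C$ unsatisfiable. Confining it to vectors at least $t_c$ gives the bracket $(c,b)$. Splitting on the two thresholds proves the claim by induction. Apply it to $(0,k+1)$ and use Proposition~\ref{p:bknw}. \qed
\end{proof}

In particular, the two-row constraint \CLEX\ has a polynomial decomposition whenever $C$ has one.

\subsection{The $\NET(G,\REG)$ constraint with a deterministic automaton}

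With a deterministic automaton, rows that share a prefix also share a state. We can then forget the prefix itself.

\begin{theorem}\label{t:dfa}
If $C$ is \REG\ with a deterministic automaton, then $\NET(G,C)$ has a decomposition of size $N^{O(1)}$ for every $G$.
\end{theorem}
\begin{proof}
Assume that the transition function $\delta$ is total. Write $u\preceq v$ if $v$ is reachable from $u$, allowing $u=v$, and let $[u,v]=\{w: u\preceq w\preceq v\}$. Let $F(u,v,p,q)$ say that the rows of $[u,v]$ have suffixes on columns $p,\dots,n$ that lie within the domains, are accepted from state $q$, and are ordered along $\preceq$. By Proposition~\ref{p:greedy}, the checker is the conjunction of $F(u,v,1,q_0)$ over all $u\preceq v$, where $q_0$ is the initial state. Also, $F(u,v,n+1,q)$ holds iff $q$ is accepting.

Fix $u,v,q$ and $p\le n$, and write $F_a(x,w)$ for $F(x,w,p+1,\delta(q,a))$. For $w\in[u,v]$ in topological order, define
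\[
E(w,a)=[a\in D(X_w[p])]\wedge F_a(w,w)\wedge\bigwedge_{u\preceq x\prec w}\Big(\bigvee_{a'<a}E(x,a')\vee\big(E(x,a)\wedge F_a(x,w)\big)\Big).
\]
We claim that $F(u,v,p,q)=\bigwedge_w\bigvee_a E(w,a)$. This gives a polynomial monotone circuit.

Given suitable suffixes, $E(w,X_w[p])$ holds by induction on $w$. Indeed, if $x\prec w$ both start with $a$, so do all rows of $[x,w]$, and their remaining suffixes witness $F_a(x,w)$.

Conversely, start each row $w$ with the least $a$ satisfying $E(w,a)$. These values do not decrease along $\preceq$, and $F_a(x,w)$ holds whenever $x\preceq w$ both start with $a$. So every chain of rows starting with $a$ can be completed from state $\delta(q,a)$. By Proposition~\ref{p:greedy}, all rows starting with $a$ can be completed together. Doing this for each $a$ gives the suffixes. \qed
\end{proof}

\section{The $\NET(G,\REG)$ constraint with a nondeterministic automaton}

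\begin{theorem}\label{t:main}
There is an explicit infinite family of constraints $\NET(G,C)$, with identical initial domains on all rows and with $C$ a \REG\ constraint given by a nondeterministic automaton, for which every decomposition has size $N^{\Omega(\log N/\log\log N)}$.
\end{theorem}

\begin{theorem}\label{t:chain}
There is an explicit infinite family of matrix models, with one constraint on every row and a deterministic \REG\ constraint on one column, such that:
\begin{enumerate}
\item the whole model has a polynomial decomposition;
\item DC on its conjunction with \CHAIN\ takes polynomial time;
\item every decomposition of this conjunction has size $N^{\Omega(\log N/\log\log N)}$.
\end{enumerate}
The column constraint is not invariant under permutations of the rows.
\end{theorem}

The idea is as follows. We cut the lexicographic order into consecutive intervals, arranged in a tree, and forbid each interval to one row of a path. This is unsatisfiable. We show that a gate of a small circuit can only keep track of a few comparisons between vectors. We then walk from the output to an input, keeping these comparisons locally consistent by hiding the contradiction in a subtree that the gate knows nothing about. To move to another subtree we must reverse some comparisons. We do so by creating a difference at a more significant digit.

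\subsection{Tables and plans}

Let $K$ be a sufficiently large multiple of 4, and put
\begin{gather*}
\Delta=K^3,\quad H=\Delta^K,\quad T=K^K,\quad B=2^KT,\quad \ell=K^7,\quad L=(B+1)\ell,\\
n=K(L+1),\quad M=K^{20},\quad Q=n^2M,\quad b=8HML,\quad \Gamma=T^{K/4}.
\end{gather*}
All of these are $K^{O(K)}$, except for $\Gamma=K^{K^2/4}$.

\subsubsection{Keys and tests.}
Take the complete ordered tree of depth $K$ and fan-out $\Delta$. Its leaves are $1,\dots,H$, and we call its other vertices \emph{nodes}. For $1\le i<H$, \emph{gap} $i$ lies between leaves $i$ and $i+1$. It \emph{belongs} to their lowest common ancestor.

A \emph{segment} is a string of $L$ digits from $\{0,\dots,b-1\}$. We cut it into \emph{blocks} of $\ell$ digits, numbered $0,\dots,B$ from the least significant end. A \emph{key} consists of $K$ segments, each followed by a \emph{child index} in $\{0,\dots,\Delta-1\}$. It has $n$ positions. Suppose each node $e$ is given a segment $y_e$. Then leaf $i$ has a key $y^i$. It lists, for each ancestor $e$ of $i$ from the root down, the segment $y_e$ and the index of the child of $e$ that leads to $i$. We call the positions occupied by $y_e$ the \emph{digits of $e$}.

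The \emph{tests} at leaf $i$ are the following triples, in this order:
\begin{itemize}
\item $(i,p,<)$ for each digit $p$ of an ancestor whose first leaf is $i$, by increasing $p$;
\item $(i,n,=)$;
\item $(i,p,>)$ for each digit $p$ of an ancestor whose last leaf is $i$, by decreasing $p$.
\end{itemize}
Tests at different leaves are ordered by leaf. A test $\tau=(i,p_\tau,\circ)$ \emph{requires} the relation $=$ at positions before $p_\tau$, the relation $\circ$ at $p_\tau$, and nothing later. Its \emph{box} is the set of keys that stand in the required relations to $y^i$. A box is a Cartesian product with one factor for each position.

\begin{proposition}\label{p:tile}
For any segments $y_e$, there are no keys $x_\tau$ that are non-decreasing in the order of tests and lie outside their respective boxes.
\end{proposition}
\begin{proof}
Associate with each vertex $e$ the keys that start with the segments and child indices on the way to $e$. For a leaf, this set is the box of its $=$ test. For a node it splits, in lexicographic order, into the $<$ boxes of the digits of $e$, the sets of its children, and the $>$ boxes of the digits of $e$. So the boxes, in the order of tests, are consecutive and possibly empty intervals that cover all keys. By induction, $x_\tau$ lies beyond all boxes up to that of $\tau$. This is impossible for the last test. \qed
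\end{proof}

\subsubsection{Shifts.}
Suppose each gap $i$ has a value $\gamma_i\in\{+,-\}$, and fix $\gamma_0=+$ and $\gamma_H=-$. Define a leaf $\lambda(i)$ by
\[
\lambda(i)=\begin{cases}
i+1&\text{if }(\gamma_{i-1},\gamma_i)=(+,+),\\
i&\text{if }(\gamma_{i-1},\gamma_i)=(+,-),\\
i-1&\text{if }(\gamma_{i-1},\gamma_i)=(-,-).
\end{cases}
\]
In the remaining case $(-,+)$, let $\lambda(i)=i-1$ if $i$ is a first child and $\lambda(i)=i+1$ otherwise. We always have $\lambda(i)\le\lambda(i+1)$, because $\lambda(i)=i+1$ needs $\gamma_i=+$ while $\lambda(i+1)=i$ needs $\gamma_i=-$.

\subsubsection{Hiding the choices.}
The \emph{coordinates} are the nodes, the gaps $1,\dots,H-1$, and the tests. Coordinate $v$ has $R_v$ \emph{cells}, where $R_v=M$ for a node and $R_v=Q$ otherwise.
\begin{itemize}
\item A \emph{table} $A$ fills every cell of every coordinate $v$ with an entry from a set $\Lambda_v$. The entries are segments for a node, $+$ or $-$ for a gap, and positions $1,\dots,n$ for a test.
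\item A \emph{plan} $a$ selects one cell of each coordinate, and also a segment $y_e$ for each node $e$. Let $\Omega_v$ be its set of choices at $v$. Thus $|\Omega_v|=Mb^L$ for a node and $|\Omega_v|=Q$ otherwise.
\end{itemize}
The \emph{scope} of a test at leaf $i$ consists of the test itself, those of the gaps $i-1$ and $i$ that are coordinates, and all nodes above any of the leaves $i-1,i,i+1$. A \emph{location} is a test together with one cell for each coordinate in its scope. There are at most $Q^3M^{3K}$ locations for each test, so $K^{O(K)}$ in all. A plan selects one location for each test.

A table and a plan give each gap and test a \emph{value}, namely the entry in the selected cell. They give each digit of a node a \emph{sign} in $\{-1,0,1\}$. This is the sign of the digit in the selected cell minus the digit in the plan's segment. A test $\tau$ at leaf $i$ with value $p$ is \emph{passed} if $p\le p_\tau$ and one of the following holds:
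\begin{itemize}
\item position $p$ holds a child index, and this index differs for the leaves $\lambda(i)$ and $i$;
\item $p$ is a digit of a common ancestor of $\lambda(i)$ and $i$, and its sign does not stand in the relation to 0 that $\tau$ requires at $p$.
\end{itemize}

Both theorems follow from one statement.

\begin{proposition}\label{p:core}
Suppose that tables and plans are encoded as inputs to a monotone circuit which outputs 1 on every table and 0 on every plan. Suppose also that each input bit has a location with this property: if the bit is 1 on $A$ and 0 on $a$, then $a$ selects that location and its test is not passed under $A$ and $a$. Then the circuit has more than $\Gamma/2$ gates.
\end{proposition}

\subsection{The hard constraints}

Both constructions have size $N=K^{\Theta(K)}$. Hence $K=\Theta(\log N/\log\log N)$ and $\Gamma=N^{\Omega(K)}$. By Proposition~\ref{p:bknw}, it is enough to apply Proposition~\ref{p:core} to their checkers.

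\subsubsection{Proof of Theorem~\ref{t:main}.}
A row consists of a key $X[1],\dots,X[n]$, then a variable whose value is a test, and last a variable $W$ whose value is a pair $(p,x)$. The constraint $C$ says that $W=(p,x)$ implies $X[p]=x$. A nondeterministic automaton with $O(n^2b)$ states guesses $(p,x)$, counts positions and checks the guess.

There is one row for each location. An arc joins two locations if the test of the second immediately follows that of the first, and they have the same cells on the intersection of their scopes.

We encode a table $A$ by singleton domains. Consider a location with test $\tau$ at leaf $i$. Its cells determine $\lambda(i)$, a position $p$, and a segment for each ancestor of $\lambda(i)$. Let $x$ be the key of leaf $\lambda(i)$ under these segments. The row takes the value $x,\tau,(p,x[p])$, which satisfies $C$. Along an arc, the leaf $\lambda(i)$ does not decrease. Common ancestors of the two leaves lie in both scopes, so they have the same segment in both rows. If the leaves differ, the keys therefore first differ at a child index, and increase there. If the leaves are equal, the keys are equal and the tests increase. So the checker accepts.

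We encode a plan $a$ by starting from full domains. The locations that it selects form a directed path. In the row for $\tau$ on this path, delete from $D(W)$ all pairs $(p,x)$ with $x$ in the $p$th factor of the box of $\tau$. Here boxes use the plan's segments. The key of this row must now lie outside the box, so the checker rejects by Proposition~\ref{p:tile}.

The location of an input bit is its row. A bit that is 1 on $A$ and 0 on $a$ stands for the pair $(p,x[p])$ in a selected row, where $p$ is the value of the test and $x[p]$ is in the $p$th factor of the box. Such a test is not passed. \qed

\subsubsection{Proof of Theorem~\ref{t:chain}.}
We exchange the roles of tables and plans. There is a row $(j,\tau)$ for each test $\tau$ at a leaf $i$ and each leaf $j$ with $|j-i|\le1$. Rows are ordered by $j$ and then by $\tau$. A \emph{label} is a row name $(j,\tau)$ with a location for $\tau$, and labels are ordered first by row name. A row consists of a key $X[1],\dots,X[n]$, a label $Z$, and variables $W_1,\dots,W_n$. The row constraint says that $W_p=(Z,X[p])$ for all $p$.

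The column constraint says that each label names its own row and that all labels agree on the cells of nodes and gaps. A node or gap that occurs both at or before and at or after the rows for $j$ is one of at most $5K$ nodes and four gaps. So a deterministic automaton with $K^{O(K)}$ states suffices. The automaton's ternary transition constraints and the constraints $W_p=(Z,X[p])$ form a Berge-acyclic network of polynomial size tables. This proves part 1.

For part 2, scan the rows. For each state of the column automaton, store the smallest possible current row in an ordered partial solution that reaches this state. To update, try each state and each value of $Z$, and find the next row as in Proposition~\ref{p:greedy}.

For part 3, let the \emph{complement} of a segment replace each digit $d$ by $b-1-d$. A plan gives the following solution, which we encode by singleton domains. Row $(j,\tau)$ has the key of leaf $j$ under the complements of the plan's segments, and its label has the selected location. These rows are ordered, with ties between keys broken by the labels.

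A table gives the following deletions from full domains. Take a row $(j,\tau)$, with $\tau$ at leaf $i$, and a label $z$ for it. The cells in $z$ determine $\lambda(i)$, a position $p$, and a box for $\tau$ built from the complements of the table's segments. If $\lambda(i)=j$, delete $(z,x)$ from $D(W_p)$ for all $x$ in the $p$th factor of this box. In a solution, the labels would fix one segment for each node and one value for each gap. The rows $(\lambda(i),\tau)$ would occur in the order of their tests and have keys outside their boxes. By Proposition~\ref{p:tile}, there is no solution.

Suppose a value is used by $a$ and deleted by $A$. Then $a$ selects the location in its label, and $j=\lambda(i)$. The test is not passed, since passing would put the key outside the box at $p$. At a digit this follows from $(b-1-y)-(b-1-x)=x-y$. Now complement the input bits and constants of a circuit for the checker, and exchange AND with OR. As a function of the complemented bits, the result is a monotone circuit that satisfies Proposition~\ref{p:core}. \qed

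\medskip
The rest of this section proves Proposition~\ref{p:core}.

\subsection{Locally consistent states}

A set of coordinates is \emph{small} if it has at most $K^2$ members, of which at most $K/4$ are gaps or tests. A \emph{state} consists of:
\begin{enumerate}
\item a small set $I$;
\item a path $u_0,\dots,u_{K-1}$ from the root to a parent of leaves, and \emph{counters} $c_1,\dots,c_{K-1}$ in $\{0,\dots,B\}$;
\item for each $1\le j<K$ and each sibling $e\ne u_j$ of $u_j$, a digit $f_e$ of $e$ in one of the blocks $0,\dots,c_j$;
\item a \emph{recorded} value for each gap and test in $I$, and for each gap in the scope of a test in $I$;
\item for each test in $I$, at most one \emph{pinned} digit of a node, with a sign.
\end{enumerate}
Items 2 and 3 define the \emph{path signs}. All digits of each $u_j$ have path sign 0. A sibling $e$ of $u_j$ has path sign 0 on its digits before $f_e$. At $f_e$ it has path sign $1$ if $e$ is to the left of $u_j$, and $-1$ if it is to the right. Other digits have no path sign. A state must satisfy three conditions.
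\begin{description}
\item[(S1)] No digit receives two different signs from the pins and path signs.
\item[(S2)] For $1\le j<K$, a recorded gap belonging to $u_{j-1}$ has value $+$ if it is to the left of $u_j$, and $-$ otherwise.
\item[(S3)] For each test in $I$, the recorded values and its pinned sign meet the definition of passing.
\end{description}
Level $j$, where $1\le j<K$, is \emph{blocked} if a recorded gap belongs to $u_{j-1}$. At most $K/2$ gaps are recorded, so at most $K/2$ levels are blocked. The state is \emph{fresh} if no recorded gap belongs to $u_{K-1}$. A state is described by $O(K^4)$ items with $K^{O(K)}$ possibilities each, so there are $K^{O(K^5)}$ states.

A fresh state can answer any small set of questions.

\begin{proposition}\label{p:answer}
Let $\Sigma$ be a fresh state and $I'$ a small set. There is a state $\Sigma'$ with set $I'$ and the same items 2 and 3, which agrees with $\Sigma$ on all values recorded in both. Each of its pinned signs is a pinned sign or a path sign of $\Sigma$.
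\end{proposition}
\begin{proof}
Choose a leaf $\rho$ below $u_{K-1}$ at which $I'$ has no test. Keep the old values that still have to be recorded, and the pins of the tests in $I\cap I'$. Give a newly recorded gap the value $+$ iff it is to the left of $\rho$. By (S2) and freshness, every recorded gap belonging to a node on the path now has value $+$ iff it is to the left of $\rho$. The same holds for $\gamma_0$ and $\gamma_H$.

It remains to answer each new test $\tau$, say at leaf $i<\rho$. Let $u_j$ be the deepest node on the path above $i$, and let $e$ be its child containing $i$. The gaps at the two ends of $e$ are to the left of $\rho$, and each is gap 0 or belongs to a node on the path. So they have value $+$ whenever they are used to compute $\lambda(i)$. It follows that $\lambda(i)$ is at least the first leaf of $e$. Since also $\lambda(i)\le i+1\le\rho$, the leaf $\lambda(i)$ is below $u_j$. There are three cases.
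\begin{itemize}
\item Position $p_\tau$ is a digit of one of $u_0,\dots,u_j$. Leaf $i$ is not the last leaf of that node, as $i<\rho$. So $\tau$ requires $<$ at $p_\tau$. Record $p_\tau$ and pin its path sign 0.
\item The first case does not apply, and $\lambda(i)$ is outside $e$. Record the position of the child index of $u_j$. It is at most $p_\tau$, and the index differs for $\lambda(i)$ and $i$.
\item The first case does not apply, and $\lambda(i)$ is inside $e$. Then $i$ is not the last leaf of $e$. Otherwise $\gamma_i=+$, and either $e=i$ and $\gamma_{i-1}=+$, or $i$ is a last child; both give $\lambda(i)=i+1$. Hence $e$ is a node, and a left sibling of $u_{j+1}$. If $p_\tau$ is after $f_e$, record $f_e$ and pin its path sign 1. Otherwise $p_\tau$ is a digit of $e$, where $\tau$ requires $<$ and the path sign is 0 or 1. Record $p_\tau$ and pin this sign.
\end{itemize}
In each case the test is passed. The argument for $i>\rho$ is the mirror image. It uses that $\lambda(i)=i-1$ when $i$ is a first child and $\gamma_{i-1}=-$. Condition (S1) is inherited from $\Sigma$. \qed
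\end{proof}

\subsection{Realizing states at gates}

Suppose that a circuit as in Proposition~\ref{p:core} has at most $\Gamma/2$ gates. We partition the plans rejected at each gate, following \cite{gpw,ggks}. A \emph{piece} is a nonempty set $P$ of plans with a small set $I$ and a partial plan $\alpha$ on $I$, called its \emph{core}. All plans in $P$ must extend $\alpha$. For every partial plan $\beta$ on a set $J$ disjoint from $I$, we require
\begin{equation}\label{e:spread}
\Pr_{a\in P}[a_J=\beta]\le\prod_{v\in J}\frac{\sqrt{R_v}}{|\Omega_v|}.
\end{equation}

Every set $Z$ of plans with density at least $1/\Gamma$ contains a piece. To see this, choose $I$ and $\alpha$ to maximize $\Pr_{a\in Z}[a_I=\alpha]\prod_{v\in I}|\Omega_v|/\sqrt{R_v}$. By maximality, the plans of $Z$ that extend $\alpha$ satisfy (\ref{e:spread}). The maximum is at least 1, as the empty core shows. By the density of $Z$, it is at most $\Gamma/\prod_{v\in I}\sqrt{R_v}$. Thus $\prod_{v\in I}\sqrt{R_v}\le\Gamma$. Since $\sqrt Q\ge T$ and $\sqrt M\ge K$, the set $I$ is small.

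Visit the gates in topological order, inputs first. At gate $g$, take the plans on which $g$ is 0 and which have not been discarded. Split off pieces until the rest has density below $1/\Gamma$, and discard that rest. The resulting pieces of $g$ stay fixed. This ensures that
\begin{quote}
$(*)$ if a plan lies in a piece of $g$, and an input $g'$ of $g$ is 0 on it, then it lies in a piece of $g'$.
\end{quote}
At least half of all plans are never discarded. They form a piece with empty core, because $\sqrt{R_v}\ge2$. Add a new \emph{top} OR gate whose only input is the output gate, and give it this one piece. Property $(*)$ holds there too. The pieces do not depend on any table.

Now consider a table $A$. A partial plan on $I$ \emph{realizes} a state with set $I$ if the values and signs that it determines under $A$ agree with all recorded values, pinned signs and path signs on the coordinates in $I$. A state is \emph{realized at} $g$ if the core of some piece of $g$ realizes it.

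We draw $A$ uniformly at random. Call it \emph{interior} if none of its segments contains the digit 0 or $b-1$. There are fewer than $HML$ such digits to draw, so this has probability at least $3/4$. In the next two proofs, we take union bounds over a gate, a state, an input or a level, and cells for at most $K^2$ nodes. There are $K^{O(K^5)}\le 2^{K^6}$ such choices.

\begin{proposition}\label{p:down}
With probability $1-o(1)$, the following holds if $A$ is interior. Whenever a fresh state is realized at an AND or OR gate, a state with the same counters is realized at some input of the AND gate, or at every input of the OR gate, respectively.
\end{proposition}
\begin{proof}
Fix the gate $g$, the state $\Sigma$ with set $I$, and, for an OR gate, one of its inputs. Condition on all entries of $A$ for coordinates in $I$. This determines which cores realize $\Sigma$. Let $P$ be the first piece of $g$ with such a core, if there is one. The entries outside $I$ are still independent and uniform.

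By $(*)$, each $a\in P$ lies in a piece of an input of $g$, namely the fixed input for OR and the first input that is 0 on $a$ for AND. Let $I'(a)$ be the small set of this piece, let $\Sigma'(a)$ be given by Proposition~\ref{p:answer}, and put $J(a)=I'(a)\setminus I$. For each $v\in J(a)$, the plan $a$ \emph{demands} an entry in its selected cell. For a gap or test, it demands the value recorded in $\Sigma'(a)$. For a node $e$, it demands $y_e+s_e$, computed digit by digit modulo $b$. Here $s_e$ lists the pinned and path signs of $\Sigma$ on $e$, with 0 at all other digits. Note that $s_e$ does not depend on $a$.

Suppose that an interior table meets all demands of some $a\in P$. Then no addition has wrapped around, so the signs on each node $e\in J(a)$ are $s_e$. On $I\cap I'(a)$, the requirements of $\Sigma'(a)$ are among those of $\Sigma$. So the restriction of $a$ to $I'(a)$, which is the core of its piece, realizes $\Sigma'(a)$. It remains to show that such an $a$ is very likely to exist.

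Colour the cells independently and uniformly with $r=K^8/2$ colours, and fix a colour $t$. Let $\chi_a$ indicate that all demands of $a$ are met, in cells of colour $t$. Its expectation is $\pi_a=\prod_{v\in J(a)}(r|\Lambda_v|)^{-1}$. Let $V_t$ be the average of $\chi_a/\pi_a$ over $P$, so that $\mathbb E V_t=1$. If two plans demand the same entry in the same cell of $v$, they agree at $v$. If they demand different entries there, then $\chi_a\chi_{a'}=0$. Therefore
\[
\frac{\mathbb E[\chi_a\chi_{a'}]}{\pi_a\pi_{a'}}
\le\prod_{v\in J(a):\,a_v=a'_v}r|\Lambda_v|
\le\sum_{J\subseteq J(a)}[a_J=a'_J]\prod_{v\in J}r|\Lambda_v|.
\]
Our parameters give $|\Lambda_v|\sqrt{R_v}/|\Omega_v|\le K^{-10}$ for every $v$. Averaging over $a'$ with (\ref{e:spread}), and then over $a$, gives
\[
\mathbb E V_t^2\le(1+rK^{-10})^{K^2}\le e^{1/2}<2.
\]
Hence $\Pr[V_t>0]\ge1/2$ by the Cauchy--Schwarz inequality.

So for some fixed colouring, $\sum_t\Pr_A[V_t>0]\ge r/2$. For this colouring the $r$ events depend on disjoint sets of cells and are independent. The probability that no plan has its demands met is thus at most $e^{-r/2}=e^{-K^8/4}$. The union bound completes the proof. \qed
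\end{proof}

The new state need not be fresh. We restore freshness by moving the path. To \emph{play level $j$} is to add 1 to $c_j$ and reset $c_{j+1},\dots,c_{K-1}$ to 0.

\begin{proposition}\label{p:move}
With probability $1-o(1)$, the following holds. Suppose that a state $\Sigma$ is realized at $g$, level $j$ is not blocked, and $c_j<B$. Then a fresh state is realized at $g$ whose counters result from playing level $j$.
\end{proposition}
\begin{proof}
Choose the first child $u'_j$ of $u_{j-1}$ whose subtree contains no node of $I$, no node with a pinned digit, and no node to which a recorded gap belongs. It exists because $K^2+K/4+K/2<\Delta$. The new path follows the old one to $u_{j-1}$, enters $u'_j$, and continues through first children.

Let $E$ be the set of children of $u_{j-1}$ that lie in $I$. For $e\in E$, put $\sigma_e=1$ if $e$ is to the left of $u'_j$ and $\sigma_e=-1$ otherwise. Call the unpinned digits of block $c_j+1$ of these nodes \emph{free}. In $\Sigma$, every child of $u_{j-1}$ has path sign 0 on all blocks above $c_j$. We look for a core at $g$, on the same set $I$, that meets all requirements of $\Sigma$ outside the free digits, and whose first nonzero sign on the free digits of each $e\in E$ is $\sigma_e$. If $E$ is empty, the given core will do.

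Fix $g$, $\Sigma$, $j$ and a cell for each $e\in E$. Let $z_e$ be the integer spelled by the free digits in that cell, and condition on the rest of $A$. The vector $z=(z_e)_{e\in E}$ is uniform on an integer grid whose sides have length at least $2^{\ell-K}$. Consider all cores at $g$ on $I$ that select these cells and meet the requirements of $\Sigma$ outside the free digits. Let $Y$ be the set of vectors spelled by the free digits of their own segments. The set $Y$ does not depend on $z$.

If a core with these cells realizes $\Sigma$, its signs on the free digits are 0, so $z\in Y$. Call $z\in Y$ \emph{extreme} if $z-t\sigma\notin Y$ for all integers $t>0$. Each line of the grid in direction $\sigma$ has at most one extreme point, and ends on one of $|E|$ faces of the grid. So $z$ is an extreme point of $Y$ with probability at most $K^22^{K-\ell}$. By the union bound, we may assume that this never happens. A core that spells $z-t\sigma$ is then the one we need.

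For $e\in E$, let the new $f_e$ be the first free digit with nonzero sign under this core. For the other siblings of $u'_j$, take any unpinned digit in block $c_j+1$. At deeper levels, take the last digit of each sibling. Keep the digits $f_e$ at levels above $j$, and keep $I$, the recorded values and the pins.

Condition (S1) holds at level $j$ because all pins in blocks above $c_j$ are 0 and the new digits $f_e$ are unpinned. There are no pins in the subtree of $u'_j$. No recorded gap belongs to $u_{j-1}$ or to a node in that subtree. This gives (S2) and freshness. Condition (S3) does not mention the path. Finally, the only nodes of $I$ with new requirements are those in $E$, and the new core meets them. \qed
\end{proof}

\subsection{Walking down the circuit}

Each play uses up a block, and there are far fewer blocks than gates. But playing a level also resets all deeper levels. This lets us continue for a long time, even though the circuit decides which levels are blocked.

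\begin{proposition}\label{p:count}
Consider counters on levels $1,\dots,k$, and let $0\le\beta\le k$. In each round an opponent blocks at most $\beta$ levels, and we then play an unblocked level. We can play for $T^{k-\beta}-1$ rounds so that no counter ever exceeds its initial value by more than $2^kT$.
\end{proposition}
\begin{proof}
We use induction on $k$. If $\beta=k$ there is nothing to do. Otherwise we play at most $T$ phases. A phase begins with $T^{k-1-\beta}-1$ rounds of the strategy for $(k-1,\beta)$ on levels $2,\dots,k$. We then play level 1 at the first opportunity, which ends the phase. While level 1 is blocked, at most $\beta-1$ other levels are blocked, and we follow the strategy for $(k-1,\beta-1)$ on levels $2,\dots,k$. If that strategy runs to its end, it has supplied all $T^{k-\beta}-1$ rounds. Otherwise every phase has at least $T^{k-1-\beta}$ rounds, which is also enough.

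Counter 1 rises by at most $T$. Every other counter starts each phase at its initial value or at 0, and rises by at most $2\cdot2^{k-1}T$ during the phase. \qed
\end{proof}

\subsubsection{Proof of Proposition~\ref{p:core}.}
Fix an interior table $A$ for which Propositions~\ref{p:down} and~\ref{p:move} hold. Start at the top gate with $I$ empty, any path, zero counters, and each $f_e$ the last digit of $e$. This state is fresh and realized, and the gate is 1 on $A$.

By Proposition~\ref{p:down}, we can step to an input of the current gate that is 1 on $A$ and at which a state with the same counters is realized. Indeed, all inputs of an AND gate are 1, and at an OR gate we may choose the input. We then restore freshness by Proposition~\ref{p:move}, playing the level prescribed by Proposition~\ref{p:count} for $k=K-1$ and $\beta=K/2$. The counters stay below $B$ for $T^{K/2-1}-1\ge\Gamma$ rounds. The circuit is acyclic and has at most $\Gamma/2$ gates, so within this time we reach a gate without inputs.

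This gate is 1 on $A$ and has a piece $P$ whose core realizes a state with some set $I$. It is 0 on the plans of $P$, so it is an input bit and not a constant. By hypothesis, all these plans select the location of the bit, and its test $\tau$ is not passed. But by (\ref{e:spread}), at most a fraction $1/\sqrt{R_v}$ of $P$ selects any one cell of a coordinate $v\notin I$. Hence $I$ contains the whole scope of $\tau$. The actual values of $\tau$ and its gaps are therefore the recorded ones, and its pinned digit has the pinned sign. By (S3), $\tau$ is passed. This is a contradiction. \qed

\medskip
The obstacle is not peculiar to clauses.

\begin{corollary}
Consider the constraints of Theorem~\ref{t:main}. No model of polynomial size, with explicitly listed domains and with constraints that each have a polynomial decomposition, fails under DC propagation exactly when they have no solution. This covers any mixture of tables, \REG, \CHAIN\ and two-row \CLEX\ constraints over \REG.
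\end{corollary}
\begin{proof}
By Proposition~\ref{p:bknw}, one round of propagation is computed by a polynomial monotone circuit. Polynomially many rounds reach the fixpoint, so the checker would have a polynomial monotone circuit. Theorems~\ref{t:upper} and~\ref{t:dfa} supply decompositions for \CLEX\ and \CHAIN. \qed
\end{proof}

\section{Related and future work}

Lexicographic ordering was combined with sums by Hnich, Kiziltan and Walsh \cite{hkw}, and with arbitrary constraints on two rows in \cite{knw}. The product automaton of \cite{knw} gives a polynomial decomposition for two \REG\ rows. Products of many row automata, used more recently by Beldiceanu \cite{beld}, can grow exponentially with the number of rows. Theorem~\ref{t:dfa} avoids this growth. Its recursion is related to the dynamic program over intervals of rows that Kaibel and Loos \cite{kl} use for matrices with no row constraint. Ordering both rows and columns already makes DC NP-hard \cite{knw10}.

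The closest lower bounds for decompositions of tractable constraints are those for {\sc AllDifferent} \cite{bknw} and for systems of parity constraints \cite{gk}. They transfer known monotone circuit bounds for matching and linear algebra. Our constraints are solved by passing a lexicographic bound along each arc, and we needed a new circuit bound.

We have borrowed several tools. Hiding values in tables is the index gadget of Raz and McKenzie \cite{rm}. The partition into pieces comes from \cite{gpw}, and the discarding of plans and the walk through the circuit from \cite{ggks}. Proposition~\ref{p:down} is a variant of the sunflower arguments of \cite{razborov,lmmpz}. Sheshadri \cite{sheshadri} also uses second moments to play spread families against a random table. Forcing a very long walk is in the spirit of Razborov's supercritical trade-offs \cite{tradeoff}.

The lifting theorem of \cite{ggks} does not appear to apply directly. Like the classical bounds, it also holds for monotone circuits over the reals \cite{survey}, where a single wire can carry a whole lexicographic bound. De Rezende et al.\ \cite{simple} distinguish the Boolean and real models for formulas, but a decomposition corresponds to a circuit. The step that lets us exploit long comparisons is Proposition~\ref{p:move}, together with the counter game. It relies on the pieces of a Boolean gate being fixed before the table is drawn.

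Two questions remain. The first is whether \CHAIN\ with a polynomially decomposable row constraint, and no column constraint, always has a polynomial decomposition. This is open even for nondeterministic \REG. The second is whether the worst-case exponent for networks is of order $\log N$, of order $\log N/\log\log N$, or in between.

\end{document}
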